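\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathbb{M}_{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\pf}[1]{\noindent\textbf{Proof}. See Appendix \ref{#1}.\medskip}

\begin{document}

\title{\bfseries Recovering the LRD operator of a functional time series in a manifold from regional observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An isotropic functional time series with long range dependence (LRD) on a compact two--point homogeneous space has one memory exponent for each eigenspace of the Laplace--Beltrami operator. We determine which exponents can be recovered when the series is observed only in a region. The manifold is scaled to have diameter $\pi$. Near zero frequency, observing a ball of radius $r$ is as informative about a harmonic coefficient as observing that coefficient in a noise whose memory exponent is the $(1-r/\pi)$--quantile of the exponents. On spheres, the memory of the kriging error of the whole field jumps at the hemisphere, from the upper limit of the exponents to their median. Identification is governed by a second sharp threshold, which depends on the diameter of the region and on how often the degrees of the less persistent eigenspaces change parity. Exponents above it are identified, and a strongly consistent estimator is given. An exponent below it can be moved to any other value below it without changing the observed covariances. In particular, strictly decreasing exponents are all identified from an arbitrarily small region, while strictly increasing exponents are all unidentified from every region of diameter less than $\pi$.
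\end{abstract}

\noindent\textbf{MSC2020 subject classifications:}

\noindent{\em Primary.} 62M15, 60G10, 60G25 \qquad {\em Secondary.} 60G60, 42A65

\section{Introduction}

Long records of a global field seldom cover the globe. A climate variable may have been measured for a century over one continent or one ocean basin, and only recently elsewhere. Yet the persistence of such a field is modelled through spherical harmonics, none of which can be computed from regional data. This paper asks how much of the long memory of the whole manifold can be read from a part of it.

LRD functional time series are studied in \cite{LRS} through their dominant subspace, and in \cite{RM} through an LRD operator that governs the singularity of the spectral density operator at zero frequency. Under isotropy, this operator has one eigenvalue $\alpha(n)$ on each eigenspace $\mathcal H_n$ of the Laplace--Beltrami operator (see also \cite{MRV}). It is estimated parametrically in \cite{ORM}. Ruiz-Medina and Crujeiras \cite{RC} leave the sequence $\alpha(n)$ unrestricted and test for LRD, and in \cite{RC2} they allow noisy observations at uniformly sampled locations. In these works the data are spread over the whole domain. The simulations in \cite{RC} compare decreasing, increasing and non--monotone exponents, and find that the arrangement hardly affects the test. For regional data the arrangement turns out to be decisive.

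Estimation of a purely spatial spectrum from a region is a classical subject in geophysics and cosmology \cite{DS}. The closest result we know is due to Marceca, Romero and Speckbacher \cite{MRS}. They obtain minimax rates from one realization when the spectrum varies slowly with the degree, and they construct different spectra that are indistinguishable on a region that misses some distances. The same ambiguity is present in our setting at each temporal frequency, so one might expect that no individual exponent is identified. We show that, as the frequency tends to zero, the ambiguity becomes negligible for the eigenspaces above an explicit threshold, and remains dominant for those below it. No smoothness in the degree is assumed. We are not aware of earlier results on the identification of the exponents, or on the memory of the kriging error, from regional data.

Theorem \ref{th1} gives the kriging error spectrum of each harmonic coefficient in terms of a quantile of the exponents. It can be read as a description of the fractional cointegration (see, e.g., \cite{CH}) that is achievable with weights supported in a ball. Theorem \ref{th2} treats the whole field on spheres. Theorem \ref{th3} gives the identification threshold, and Theorem \ref{th4} gives an estimator that reaches it with no knowledge of the arrangement of the exponents. We use the model of \cite{RC}, but none of its theorems.

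Several ideas come from elsewhere. The link between spectral gaps, sign changes and the determinacy of a positive measure is developed in \cite{EN} and \cite{MP}. Those papers concern a single measure on the line. Here a family of measures degenerates at different polynomial rates, and ordinary densities take the place of the Beurling--Malliavin densities of \cite{MP}. Our count of the zeros needed by a function that is nonnegative on a lattice is the one used for discrete Tchebycheff systems \cite{KS}. Localization by finite propagation speed is taken from \cite{CGT}. Theorem \ref{th2} uses Gaussian beams and the compactness--uniqueness argument of control theory \cite{BLR}. The estimator is in the spirit of Capon's method \cite{Capon}.

The paper is organized as follows. Sections \ref{back} and \ref{obs} introduce the model and the thresholds. Section \ref{prel} constructs local filters. Kriging is analyzed in Section \ref{krig}, and identification and estimation in Section \ref{ident}. Section \ref{ex} contains examples, and Section \ref{fin} comments on the scope of the results. All proofs are in the Appendix.

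\subsection{Background}\label{back}

Let $\M$, $d\geq2$, be a connected and compact two--point homogeneous space, scaled to have diameter $\pi$, with normalized measure $\nu$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\M,d\nu)$, and $L^2(V)$ for the functions vanishing outside $V$. The following facts are standard (see \cite{Hel}; \cite{MM}).

There are parameters $\mathsf a=(d-2)/2\geq\mathsf b\geq-1/2$ such that, with $\rho=(\mathsf a+\mathsf b+1)/2\ge 1/4$, the operator $\mathcal N=(-\Delta_d+\rho^2)^{1/2}$ has eigenvalues
$$\xi_k=k+\rho,\qquad k\in\mathbb N_0.$$
The eigenspace $\mathcal H_k$ consists of real analytic functions and has dimension $\Gamma_k=O((1+k)^{d-1})$. The projection $P_k$ onto it has kernel $\Gamma_kR_k(\dist(x,y))$, where $R_k(\theta)$ is the Jacobi polynomial of parameters $(\mathsf a,\mathsf b)$ in $\cos\theta$, normalized by $R_k(0)=1$. One has $|R_k|\leq1$ and $(-1)^kR_k(\pi)>0$. The mean of $R_k(\dist(y,\cdot))$ over the points at distance $\theta$ from $o$ is $R_k(\theta)R_k(\dist(o,y))$. For $\Lambda\subset\mathbb N_0$, put $\mathcal H_\Lambda=\bigoplus_{k\in\Lambda}\mathcal H_k$, with projection $P_\Lambda$.

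Let $X=\{X_t,\ t\in\mathbb Z\}$ be a zero--mean stationary real functional sequence with covariance operators $\mathcal R_\tau=\int_{-\pi}^{\pi}e^{i\tau\omega}\mathcal F_\omega\,d\omega$, where
\begin{equation}\label{model}
\mathcal F_\omega=\sum_kf_k(\omega)P_k,\qquad f_k(\omega)=M_k(\omega)|\omega|^{-\alpha(k)},\qquad\sum_k\Gamma_k\|M_k\|_W<\infty .
\end{equation}
Here $0\leq\alpha(k)\leq L_\alpha<1$, each $M_k$ is even, continuous and positive, and $\|u\|_W$ is the sum of the absolute values of the Fourier coefficients of $u$. This norm is submultiplicative and dominates the supremum norm. A sequence $(f_k)$ as in (\ref{model}) is called a \emph{model}, and $\mathcal A=\sum_k\alpha(k)P_k$ is its LRD operator. The alternative $H_1$ of \cite{RC} is the case where the exponents lie in a compact subset of $(0,1/2)$ and each $M_k$ is slowly varying at zero in Zygmund's sense.

\subsection{Regional observation}\label{obs}

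A process with real analytic realizations is determined by its restriction to any ball. We exclude this by assuming finite spatial smoothness.

\medskip
\noindent\emph{Assumption I}. There are $c_0,s_0>0$ such that $M_k(\omega)\geq c_0(1+k)^{-s_0}$ for all $k$ and $\omega$.
\medskip

A set or sequence of nonnegative numbers has \emph{density} $D$ if it has $Dx+o(x)$ terms in $[0,x]$, as $x\to\infty$. Let
$$E_b=\{k\in\mathbb N_0:\ \alpha(k)\leq b\},$$
and let $E_b^{\pm}$ be the set of those $k\in E_b$ whose successor in $E_b$ has parity opposite to that of $k$.

\medskip
\noindent\emph{Assumption II}. For all $b$ in a dense set $\mathbb D\subset\mathbb R$, the sets $E_b$ and $E_b^\pm$ have densities, denoted by $G(b)$ and $H(b)$.
\medskip

This holds for convergent and for periodic sequences, and almost surely for realizations of stationary ergodic sequences. The function $G$ is the limiting distribution of the exponents, counted \emph{without} the multiplicities $\Gamma_k$. Both $G$ and $H$ are nondecreasing, since adding points to a set cannot reduce its number of parity changes. For $r,\delta\in(0,\pi)$, define
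\begin{equation}\label{Q}
\begin{aligned}
Q_G(r)&=\inf\{b\in\mathbb D:\ G(b)>1-r/\pi\},\\
Q_H(\delta)&=\inf\{b\in\mathbb D:\ H(b)>1-\delta/\pi\}.
\end{aligned}
\end{equation}
We call $r$ \emph{regular} if the quantile is unique, that is, if $G(b)<1-r/\pi$ for all $b<Q_G(r)$ in $\mathbb D$. Regular $\delta$ are defined in the same way from $H$. All but countably many values are regular.

\section{Preliminary results on local filters}\label{prel}

Put $\|m\|_s=\sup_{x\in\mathbb R}(1+|x|)^s|m(x)|$. Let $\mathcal B_\sigma$ be the space of even entire functions of exponential type at most $\sigma$ that are real on $\mathbb R$ and satisfy $\|m\|_{d+1}<\infty$. For a nondecreasing sequence $Z=(z_j)$ of positive numbers, possibly finite or empty, set $\sg_Z(x)=0$ if $x\in Z$, and $\sg_Z(x)=(-1)^{\#\{j:\,z_j<x\}}$ otherwise.

The first lemma realizes a sign pattern with exponential accuracy at subexponential cost. It will be applied with $N\approx\log(1/|\omega|)$, where that cost does not alter any memory exponent.

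\begin{lemma}\label{l1}
Let $Z$ have density $D$, and let $\sigma>\pi D$. There are $m_N\in\mathcal B_\sigma$, defined for all large integers $N$, with the following properties for every fixed $s\ge0$.
\begin{itemize}
\item[(a)] Fix $k$. If $\xi_k\in Z$, then $m_N(\xi_k)=0$ for large $N$. Otherwise $m_N(\xi_k)$ converges to a nonzero limit of sign $\sg_Z(\xi_k)$.
\item[(b)] $\|m_N\|_s\leq e^{o(N)}$.
\item[(c)] For large $N$ and all $k$, either the sign of $m_N(\xi_k)$, taken in $\{-1,0,1\}$, equals $\sg_Z(\xi_k)$, or $|m_N(\xi_k)|\leq e^{-N}(1+k)^{-s}$.
\end{itemize}
\end{lemma}
\pf{a1}

\begin{lemma}\label{l2}
Let $0<\sigma<\pi$ and $m\in\mathcal B_\sigma$. Then $m(\mathcal N)\psi$ is supported within distance $\sigma$ of the support of $\psi$. Moreover,
\begin{align}
K_m(\theta):=\sum_k\Gamma_km(\xi_k)R_k(\theta)&=0,\qquad\sigma\leq\theta\leq\pi,\label{near}\\
\sum_k\Gamma_kR_k(\pi)m(\xi_k)R_k(\theta)&=0,\qquad0\leq\theta\leq\pi-\sigma.\label{far}
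\end{align}
\end{lemma}
\pf{a2}

The next two lemmas isolate one eigenspace from a set of others. The first acts on the data, and the second on covariances.

\begin{lemma}\label{l3}
Let $\Lambda\subset\mathbb N_0$ have density $D$, let $V$ be an open ball of radius $r\in(\pi D,\pi)$, and let $S\in\mathcal H_n$. There are $g_N\in L^2(V)$ with $P_ng_N=S$ such that, for every fixed $s\ge0$,
$$\sum_k(1+k)^s\|P_kg_N\|^2\leq e^{o(N)},\qquad\sum_{k\in\Lambda\setminus\{n\}}(1+k)^s\|P_kg_N\|^2=O(e^{-2N}).$$
\end{lemma}
\pf{a3}

\begin{lemma}\label{l4}
Under Assumption II, let $b\in\mathbb D$, $\pi(1-H(b))<\sigma<\pi$ and $n\in\mathbb N_0$. There are $\mu_N\in\mathcal B_\sigma$ with $\mu_N(\xi_n)=1$, $\mu_N(\xi_k)\geq0$ for all $k$, $\|\mu_N\|_{d+5}\leq e^{o(N)}$, and
$$\mu_N(\xi_k)\leq Ce^{-N}(1+k)^{-d-5},\qquad k\notin E_b\cup\{n\}.$$
\end{lemma}
\pf{a4}

\section{Memory of the kriging error}\label{krig}

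Let $B$ be the open ball with center $o$ and radius $r\in(0,\pi)$. For $h\in L^2(\M,d\nu)$, the kriging error of $\langle X_t,h\rangle$ is its residual after projection onto the closed linear span of $\{\langle X_u,g\rangle:\ u\in\mathbb Z,\ g\in L^2(B)\}$. It is stationary, with spectral density
\begin{equation}\label{err}
e_h(\omega)=\inf_{g\in L^2(B)}\langle\mathcal F_\omega(h-g),h-g\rangle .
\end{equation}
Indeed, when $g$ ranges over a finite--dimensional subspace, this is the classical residual spectrum of a time series regression \cite{Han}. Along increasing subspaces with dense union, the residuals converge in mean square and their densities decrease to (\ref{err}).

\begin{theorem}\label{th1}
Under Assumptions I and II, let $r$ be regular. For every $n$ and every $S\in\mathcal H_n$ with $\|S\|=1$,
\begin{equation}\label{main}
\frac1{e_S(\omega)}=\frac1{f_n(\omega)}+|\omega|^{Q_G(r)+o(1)},\qquad\omega\to0 .
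\end{equation}
In particular, the kriging error has memory exponent $\min\{\alpha(n),Q_G(r)\}$. The squared coherence $1-e_S/f_n$ between $\langle X_t,S\rangle$ and the data tends to $1$ if $\alpha(n)>Q_G(r)$, and to $0$ if $\alpha(n)<Q_G(r)$.
\end{theorem}
\pf{b1}

Equation (\ref{main}) is the Wiener filter formula for a signal observed in uncorrelated noise with exponent $Q_G(r)$. This exponent is the same for all harmonics, including the global mean $n=0$. It involves neither the dimension nor the volume of the ball.

The convergence in (\ref{main}) need not be uniform in $n$. The memory of the error of the whole field is measured by
$$\alpha^*(r)=\limsup_{\omega\to0}\frac{\log\sup_{\|h\|=1}e_h(\omega)}{\log(1/|\omega|)} .$$

\begin{theorem}\label{th2}
Let $\M$ be the sphere $\mathbb S_d$, and let Assumption I hold.
\begin{itemize}
\item[(i)] If $r<\pi/2$, then $\alpha^*(r)=\limsup_{k\to\infty}\alpha(k)$.
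\item[(ii)] Let Assumption II hold, with $\#(E_b\cap[j,j+J))/J\to G(b)$ uniformly in $j\geq0$ as $J\to\infty$, for each $b\in\mathbb D$. If $r>\pi/2$ is regular, then $\alpha^*(r)=Q_G(r)$.
\end{itemize}
\end{theorem}
\pf{b2}

\section{Identification of the LRD operator}\label{ident}

Let $U\subset\M$ be a connected open set of diameter $\delta\in(0,\pi)$. Two models are \emph{$U$--equivalent} if their covariance kernels agree on $U\times U$ at all lags. The corresponding Gaussian series then have the same law on $U\times\mathbb Z$. The distances between points of $U$ fill $[0,\delta)$, so $(f_k)$ and $(\widetilde f_k)$ are $U$--equivalent if and only if
\begin{equation}\label{equiv}
\sum_k\Gamma_k\big[\widetilde f_k(\omega)-f_k(\omega)\big]R_k(\theta)=0,\qquad0\leq\theta\leq\delta,\quad\omega\neq0 .
\end{equation}
In the next result the assumptions concern the true model only. Its competitors are arbitrary models.

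\begin{theorem}\label{th3}
Let $(f_k)$ satisfy Assumption II, and write $Q_H=Q_H(\delta)$.
\begin{itemize}
\item[(i)] Every $U$--equivalent model satisfies $\widetilde f_n(\omega)-f_n(\omega)=O(|\omega|^{-b})$ as $\omega\to0$, for each $n$ and each $b>Q_H$. Hence
$$\max\{\widetilde\alpha(n),Q_H\}=\max\{\alpha(n),Q_H\},\qquad n\in\mathbb N_0,$$
and $\widetilde M_n(0)=M_n(0)$ whenever $\alpha(n)>Q_H$.
\item[(ii)] Suppose also that Assumption I holds and that $\delta$ is regular. If $\alpha(n)<Q_H$, then for every $a\in[0,Q_H)$ there is a $U$--equivalent model with $\widetilde\alpha(n)=a$. If $(f_k)$ satisfies $H_1$ and $a>0$, this model can be taken to satisfy $H_1$.
\end{itemize}
\end{theorem}
\pf{c1}

The value $a=0$ is allowed in (ii). Below the threshold, even an infinite Gaussian record cannot tell whether a given eigenspace has long memory at all.

\subsection{Estimation}

We now estimate the identified part of $\mathcal A$ from the restrictions of $X_0,\dots,X_{T-1}$ to $U$. Gaussianity is replaced by the cumulant condition of \cite{RC}.

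\medskip
\noindent\emph{Assumption III}. $L_\alpha<1/2$, $X$ is fourth--order stationary, $\mathbb E\|X_0\|^4<\infty$, and
$$\sum_{t_1,t_2,t_3\in\mathbb Z}\|\operatorname{cum}(X_{t_1},X_{t_2},X_{t_3},X_0)\|^2_{L^2(\M^4)}<\infty .$$

Let $\gamma_U(\theta)$ be the probability that a Haar distributed isometry maps a given pair of points at distance $\theta$ into $U\times U$. This function is positive on $[0,\delta)$, and lower semicontinuous by Fatou's lemma. Therefore
$$\sigma_T=\sup\{\sigma<\delta:\ \gamma_U\geq1/\log T\text{ on }[0,\sigma]\}$$
is defined for large $T$ and increases to $\delta$. Discarding at most half of the sample, we take $T$ to be a power of $2$. Fix $\beta\in(0,1/4)$ and put $L=\lfloor T^\beta\rfloor$. With $\theta=\dist(x,y)$, define
$$\widehat\phi_k=\sum_{|\tau|<L}\frac{1-|\tau|/L}{T-|\tau|}\sum_{t=0}^{T-1-|\tau|}\int_{U\times U}\frac{R_k(\theta)X_t(x)X_{t+|\tau|}(y)}{\max\{\gamma_U(\theta),1/\log T\}}\,d\nu(x)d\nu(y).$$
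Let $\widehat V_n$ be the value of the convex program
\begin{equation}\label{lp}
\inf\Big\{\sum_k\Gamma_km(\xi_k)\widehat\phi_k+\|m\|_{d+1}:\ m\in\mathcal B_{\sigma_T},\ m(\xi_n)=1,\ m(\xi_k)\geq0\ \forall k\Big\},
\end{equation}
and set $\widehat\alpha_T(n)=\log\max\{\widehat V_n,1\}/\log L$. Finally, let
$$\phi_k=\int_{-\pi}^\pi F_L(\omega)f_k(\omega)\,d\omega,\qquad F_L(\omega)=\frac{\sin^2(L\omega/2)}{L\sin^2(\omega/2)} .$$
This is the mean of the Bartlett long--run variance estimator of a coefficient in $\mathcal H_k$, computed from the whole manifold. For each $k$, $\phi_k\asymp L^{\alpha(k)}$.

\begin{theorem}\label{th4}
Under Assumptions I--III, let $\delta$ be regular. Almost surely, for every $n$,
$$\widehat\alpha_T(n)\longrightarrow\max\{\alpha(n),Q_H(\delta)\},\qquad T\to\infty .$$
Moreover, almost surely $\widehat V_n/(\Gamma_n\phi_n)=1+O(L^{b-\alpha(n)})$ whenever $Q_H(\delta)<b<\alpha(n)$.
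\end{theorem}
\pf{c2}

\section{Examples}\label{ex}

Assumption I is in force throughout this section. Two consecutive elements of $E_b$ with the same parity are separated by an element of the complement. Hence $2G-1\leq H\leq G$, and
$$Q_G(\delta)\leq Q_H(\delta)\leq Q_G(\delta/2).$$
Thus, for a ball of radius $r<\pi/2$, every exponent above the kriging threshold is identified. Example 2 shows that the converse fails.

\subsection{Example 1. Convergent exponents}
If $\alpha(k)\to\alpha_\infty$, all $r$ and $\delta$ are regular and $Q_G=Q_H=\alpha_\infty$. For a strictly decreasing sequence, the whole operator $\mathcal A$ is identified from any nonempty open set, and every harmonic coefficient has limiting coherence $1$ with any ball. For a strictly increasing sequence, no exponent is identified when $\delta<\pi$, and every limiting coherence is $0$ when $r<\pi$. In Examples 1--3 of \cite{RC}, $\alpha(k)$ equals its minimum for $k\geq9$. There, every exponent above the minimum is recovered from an arbitrarily small region.

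\subsection{Example 2. Exponents in random order}
Draw the $\alpha(k)$ independently from a continuous distribution function $G$ supported on a compact subinterval of $(0,1/2)$, and strictly increasing on it. The gaps in $E_b$ are geometric with parameter $G(b)$, so almost surely $H=G/(2-G)$. For a ball of radius $r<\pi/2$, the proportion of degrees with limiting coherence $1$ is $r/\pi$, and the proportion with an identified exponent is $r/(\pi-r)$. A cap covering one quarter of $\mathbb S_2$ has $r=\pi/3$. It tracks the most persistent third of the eigenspaces, and identifies the larger half of the exponents.

\subsection{Example 3. The role of parity}
Let $a_0<a_1$. The periodic sequences $(a_1,a_1,a_0,a_0,\dots)$ and $(a_1,a_0,a_1,a_0,\dots)$ have the same $G$. On $[a_0,a_1)$, however, $H=1/2$ for the first and $H=0$ for the second. For the first, any region with $\delta>\pi/2$ identifies the exponents equal to $a_1$ and shows that the others are at most $a_0$. For the second, whatever $\delta<\pi$, any one of the values $a_0$ can be replaced by any number in $[0,a_1)$.

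\subsection{Example 4. The jump at the hemisphere}
On $\mathbb S_d$, let $\alpha(k)=0.1+0.3\{k\sqrt2\}$, where $\{\cdot\}$ is the fractional part. Unique ergodicity of irrational rotations gives the hypotheses of Theorem \ref{th2}(ii), and $Q_G(r)=0.4-0.3r/\pi$. So $\alpha^*(r)=0.4$ for all $r<\pi/2$, whereas $\alpha^*(r)<0.25$ for all $r>\pi/2$.

\section{Final comments}\label{fin}

\begin{itemize}
\item[(i)] Some boundary cases are not decided here. If $\alpha(n)=Q_H(\delta)$, Theorem \ref{th3} shows that $\alpha(n)$ cannot be raised, but not whether it can be lowered. Theorem \ref{th2} omits $r=\pi/2$. At a non--regular radius or diameter, the proofs place the threshold between the lower and upper quantiles.
\item[(ii)] Theorem \ref{th3}(ii) refers to the nonparametric class (\ref{model}). The competitor need not satisfy Assumption I, and more may be identified within a smaller class. Theorems \ref{th1} and \ref{th2} involve no competitor. They apply directly to multifractionally integrated SPHARMA models whose roots stay uniformly away from the unit circle and whose innovation spectrum has a polynomial lower bound.
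\item[(iii)] Theorem \ref{th4} shows that the threshold is attainable. We make no claim about the optimality of its rate, and its finite sample behavior has not been studied.
\end{itemize}

\section*{Appendix. Proof of the results}
\appendix

Throughout, $\ell=\log(1/|\omega|)$. For $0<|\omega|\leq1$, we have $f_k(\omega)\leq Ce^{\alpha(k)\ell}$ and, under Assumption I, $1/f_k(\omega)\leq C(1+k)^{s_0}e^{-\alpha(k)\ell}$, with $C$ independent of $k$.

\section{Proofs of the results in Section 2}

\subsection{Proof of Lemma \ref{l1}}\label{a1}
\begin{proof}
Adding double points along a sparse arithmetic progression in $\mathbb N_0+\rho+1/2$ does not change any $\sg_Z(\xi_k)$. We may thus assume $0<\pi D<\sigma$. Put $y_j=j/D$, so that $z_j/y_j\to1$, and define
$$\Pi_J(z)=\prod_{j\leq J}\Big(1-\frac{z^2}{z_j^2}\Big)\prod_{j>J}\Big(1-\frac{z^2}{y_j^2}\Big)=\frac{\sin\pi Dz}{\pi Dz}\prod_{j\leq J}\frac{1-z^2/z_j^2}{1-z^2/y_j^2}.$$
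This entire function has type $\pi D$ and tends to zero at infinity in horizontal strips. Fix $\eta>0$. On the lines $|\operatorname{Im}z|=\eta J$,
$$|\Pi_J(z)|\leq e^{\pi D\eta J}\prod_{j\leq J}\Big(\frac{y_j}{z_j}\Big)^2\Big(1+\frac{|z_j-y_j|}{\eta J}\Big)^2\le e^{\pi D\eta J+o(J)},$$
because $\sum_{j\leq J}\log(y_j/z_j)=o(J)$ and $\sum_{j\leq J}|z_j-y_j|=o(J^2)$. By the maximum principle the same bound holds on $\mathbb R$. Since $\eta$ is arbitrary, $\sup_{\mathbb R}|\Pi_J|\leq e^{o(J)}$.

Let $\epsilon=\sigma-\pi D$, $A_N=2eN/\epsilon$, $J=\lceil2DA_N\rceil$, and
$$m_N(z)=\Pi_J(z)\left(\frac{\sin(\epsilon z/(2N))}{\epsilon z/(2N)}\right)^{2N}.$$
The type of $m_N$ is at most $\sigma$. The second factor is at most $1$ on $\mathbb R$, and is positive on $[0,A_N]$ because $e<\pi$. For large $N$, both $y_j$ and $z_j$ exceed $A_N$ when $j>J$. Hence $m_N$ has sign $\sg_Z$ on $[0,A_N]$. For $x\geq A_N$ the second factor is at most $e^{-2N}(A_N/x)^{2N}$, so that, for large $N$,
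$$(1+x)^s|m_N(x)|\leq e^{o(N)-2N}(1+A_N)^s\leq e^{-N}.$$
This proves (b) and (c). Finally, $m_N(x)\to\prod_j(1-x^2/z_j^2)$ for fixed $x$, which completes (a).
\end{proof}

\subsection{Proof of Lemma \ref{l2}}\label{a2}
\begin{proof}
By the Paley--Wiener theorem, $m(x)=\int_{-\sigma}^\sigma\widehat m(u)\cos(ux)\,du$ with $\widehat m$ continuous. The function $w=\cos(u\mathcal N)\psi$ solves $\partial_u^2w=(\Delta_d-\rho^2)w$ with data $(\psi,0)$, and this equation has propagation speed one (see \cite{CGT}). The first assertion follows. The operator $m(\mathcal N)$ has the continuous kernel $K_m(\dist(x,y))$, which gives (\ref{near}).

Let $\dist(o,y)=\theta\leq\pi-\sigma$. Then $K_m(\dist(y,x))=0$ for all $x$ at distance $\pi$ from $o$. Averaging over these $x$ gives (\ref{far}).
\end{proof}

\subsection{Proof of Lemma \ref{l3}}\label{a3}
\begin{proof}
By analyticity, a nonzero finite sum of eigenfunctions cannot vanish on a nonempty open set $V'$. By duality,
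\begin{equation}\label{onto}
P_{\Lambda'}:L^2(V')\to\mathcal H_{\Lambda'}\quad\text{is onto for every finite }\Lambda'.
\end{equation}
Choose $\sigma\in(\pi D,r)$, and let $V'$ be concentric with $V$, of radius $(r-\sigma)/2$. Take $\psi\in L^2(V')$ with $P_n\psi=S$. Apply Lemma \ref{l1} to $Z=\{\xi_k:k\in\Lambda\setminus\{n\}\}$, and set $g_N=m_N(\mathcal N)\psi/m_N(\xi_n)$. Then $g_N\in L^2(V)$ by Lemma \ref{l2}. The denominator stays away from zero by (a), and the two bounds follow from (b) and (c).
\end{proof}

\subsection{Proof of Lemma \ref{l4}}\label{a4}
\begin{proof}
The set $E=E_b\cup\{n\}$ has positive density, since $G(b)\geq H(b)>0$, and its parity changes have density $H(b)$. Let $Z$ consist of the points $\xi_k$, $k\notin E$, with one point doubled in each maximal run of odd length in the complement of $E$. Then $\sg_Z(\xi_k)$ is $1$ on $E$ and $0$ elsewhere.

Between consecutive elements $k<k'$ of $E$, the sequence $Z$ has $k'-k$ terms if $k'-k$ is even, and $k'-k-1$ terms if it is odd. Also $k'/k\to1$. Hence $Z$ has density $1-H(b)$, and Lemma \ref{l1} provides $m_N\in\mathcal B_\sigma$.

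Put $s=d+5$. The convolution of $(1+|x|)^{-s}$ with $[x^{-1}\sin(\sigma x/(2s))]^{2s}$ belongs to $\mathcal B_\sigma$, and lies between two positive multiples of $(1+|x|)^{-s}$. Let $\varphi$ be a multiple of it with $\varphi(\xi_k)\geq(1+k)^{-s}$ for all $k$. By Lemma \ref{l1},
$$\mu_N=\frac{m_N+e^{-N}\varphi}{m_N(\xi_n)+e^{-N}\varphi(\xi_n)}$$
has the stated properties for large $N$.
\end{proof}

\section{Proofs of the results in Section 3}

\subsection{Proof of Theorem \ref{th1}}\label{b1}
\begin{proof}
Take $N=\lceil\ell\rceil$. First let $b>Q_G(r)$, $b\in\mathbb D$. The complement of $E_b$ has density less than $r/\pi$. Lemma \ref{l3}, applied to this set and to $B$, gives $g_N\in L^2(B)$ with $P_ng_N=S$ and
$$\sum_{k\neq n}f_k(\omega)\|P_kg_N\|^2\leq e^{b\ell+o(\ell)}+Ce^{-\ell}=:\Theta=e^{b\ell+o(\ell)} .$$
Using $g=\lambda g_N$ in (\ref{err}), we get $e_S\leq(1-\lambda)^2f_n+\lambda^2\Theta$. Minimization in $\lambda$ yields
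\begin{equation}\label{low}
1/e_S\geq1/f_n+e^{-b\ell+o(\ell)} .
\end{equation}

Now let $b<Q_G(r)$, $b\in\mathbb D$. By regularity, $E_b$ has density less than $(\pi-r)/\pi$. Let $V$ be the ball of radius $\pi-r$ around a point at distance $\pi$ from $o$. It is disjoint from $B$. Lemma \ref{l3}, applied to $E_b$ and $V$, gives $g_N'$ with $\langle g_N',S-g\rangle=1$ for every $g\in L^2(B)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{up}
\frac1{e_S}\leq\sum_k\frac{\|P_kg'_N\|^2}{f_k}\leq\frac1{f_n}+e^{-b\ell+o(\ell)}+Ce^{-2\ell}.
\end{equation}
Letting $b$ tend to $Q_G(r)$ in (\ref{low}) and (\ref{up}) proves (\ref{main}). The other assertions follow from $f_n\sim M_n(0)e^{\alpha(n)\ell}$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}\label{b2}
\begin{proof}
Both upper bounds rest on one observation. Let $\Lambda=\mathbb N_0\setminus E_b$, and suppose that $P_\Lambda:L^2(B)\to\mathcal H_\Lambda$ is onto. By the open mapping theorem, for each unit vector $h$ there is $g\in L^2(B)$ with $P_\Lambda(h-g)=0$ and $\|g\|\leq C$. Then $e_h(\omega)\leq Ce^{b\ell}$, and so $\alpha^*(r)\leq b$.

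For orthonormal $x,v\in\mathbb R^{d+1}$, put $\zeta_{x,v}(y)=x\cdot y+i\,v\cdot y$. Its $k$th power is a complex spherical harmonic of degree $k$. Since $|\zeta_{x,v}|^2$ has the beta distribution with parameters $1$ and $(d-1)/2$,
$$\kappa_k:=\|\zeta_{x,v}^k\|^2=k!\big/\big(\tfrac{d+1}2\big)_k,$$
where $(\cdot)_k$ is the rising factorial.

(i) If $b>\limsup\alpha(k)$, then $\Lambda$ is finite, and (\ref{onto}) gives $\alpha^*(r)\leq b$.

For the lower bound, take $x,v$ orthogonal to $o$, so that $|\zeta_{x,v}(y)|\leq\sin\dist(o,y)$. For $k\geq1$ let $S_k=(2/\kappa_k)^{1/2}\operatorname{Re}\zeta_{x,v}^k$, a unit vector in $\mathcal H_k$. Let $\chi$ be smooth, equal to $1$ on $B$, and supported in a concentric ball of radius less than $\pi/2$. Derivatives of $\chi S_k$ of any fixed order decay exponentially in $k$. Thus, for some $c>0$ and all large $k$,
$$\sum_j(1+j)^{s_0}\|P_j(\chi S_k)\|^2\leq e^{-ck}.$$
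The function $u=(1-\chi)S_k$ vanishes on $B$, and $\langle u,S_k\rangle\geq1/2$. At the frequency $\omega=e^{-ck}$, where $\ell=ck$, the argument leading to (\ref{up}) gives
$$\frac1{4e_{S_k}}\leq\sum_j\frac{\|P_ju\|^2}{f_j}\leq\frac2{f_k}+Ce^{-ck}\leq Ck^{s_0}e^{-\alpha(k)\ell}.$$
Hence $\alpha^*(r)\geq\limsup\alpha(k)$.

(ii) If $b<Q_G(r)$, $b\in\mathbb D$, then some $\alpha(n)$ exceeds $b$, and Theorem \ref{th1} gives $\alpha^*(r)\geq b$.

Now let $b>Q_G(r)$, $b\in\mathbb D$. By duality, the surjectivity of $P_\Lambda$ follows from
\begin{equation}\label{obsin}
\|u\|\leq C\|1_Bu\|,\qquad u\in\mathcal H_\Lambda .
\end{equation}
Choose $r'\in(\pi/2,r)$ with $1-G(b)<r'/\pi$, and let $B'$ be the ball of radius $r'$ around $o$. We use the Beurling--Kahane theorem (see \cite{Kah}; \cite{KL}) in the following form. If a set of integers has upper uniform density less than $r'/\pi$, then $\int_0^{2\pi}|w|^2\leq C\int_I|w|^2$ for all $L^2$ Fourier series $w$ with frequencies in that set and all intervals $I$ of length $2r'$.

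Give the orthonormal pairs $(x,v)$ their invariant probability measure, and define
$$\mathcal Tu(x,v)=\sum_ka_k\int u\,\zeta_{x,v}^k\,d\nu,\qquad a_k=(\Gamma_k/\kappa_k)^{1/2}.$$
By Schur orthogonality, $\mathcal T$ is an isometry. The geodesic flow multiplies $x+iv$ by $e^{-i\theta}$ and preserves the measure. So, for $u\in\mathcal H_\Lambda$, the restriction of $\mathcal Tu$ to almost every orbit is a Fourier series with frequencies in $-\Lambda$. Since $r'>\pi/2$, each great circle meets $B'$ in an arc of length at least $2r'$. Applying the quoted theorem on each orbit and integrating,
\begin{equation}\label{comp}
\|u\|\leq C\|1_{\{x\in B'\}}\mathcal Tu\|\leq C\|1_Bu\|+C\|\mathcal Ku\|,\qquad\mathcal K=1_{\{x\in B'\}}\mathcal T1_{B^c}.
\end{equation}

We claim that $\mathcal K$ is compact. By Stirling's series, $a_k$ has a complete asymptotic expansion in descending powers of $k$. Its differences of some order $j$ are therefore summable, and $\Psi(z)=\sum_ka_kz^k$ satisfies $|\Psi(z)|\leq C|1-z|^{-j}$ for $|z|<1$. If $x\in B'$ and $y\notin B$, then $\operatorname{Re}\zeta_{x,v}(y)\leq\cos(r-r')<1$. On this set the kernels $\Psi(\lambda\zeta_{x,v}(y))$, $0<\lambda<1$, are uniformly bounded. The corresponding operators converge strongly to $\mathcal K$ as $\lambda\uparrow1$, so $\mathcal K$ is Hilbert--Schmidt.

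Next, let $u\in\mathcal H_\Lambda$ vanish on $B$. For $S\in\mathcal H_n$, Lemma \ref{l3} gives $0=\langle u,g_N\rangle=\langle u,S\rangle+O(e^{-N})$. Hence $u=0$.

If (\ref{obsin}) failed, there would be unit vectors $u_j\in\mathcal H_\Lambda$ with $\|1_Bu_j\|\to0$. Every weak limit point vanishes on $B$, so $u_j\to0$ weakly and $\|\mathcal Ku_j\|\to0$. This contradicts (\ref{comp}).
\end{proof}

\section{Proofs of the results in Section 4}

\subsection{Proof of Theorem \ref{th3}}\label{c1}
\begin{proof}
(i) Let $m\in\mathcal B_\sigma$ with $\sigma\leq\delta$. Multiply the sum in (\ref{equiv}) by $K_m(\theta)$, put $\theta=\dist(o,y)$, and integrate in $y$. By (\ref{near}) and orthogonality,
\begin{equation}\label{same}
\sum_k\Gamma_km(\xi_k)\widetilde f_k(\omega)=\sum_k\Gamma_km(\xi_k)f_k(\omega).
\end{equation}
Let $b>Q_H$, $b\in\mathbb D$, and choose $\sigma\in(\pi(1-H(b)),\delta)$. Take $\mu_N$ from Lemma \ref{l4} with $N=\lceil\ell\rceil$, and put $\mu_N^*(z)=(z^2-\xi_n^2)^2\mu_N(z)\in\mathcal B_\sigma$. Then $\mu^*_N(\xi_n)=0$, and $\mu_N^*(\xi_k)\geq\mu_N(\xi_k)\geq0$ for $k\neq n$. Using (\ref{same}) first for $\mu_N$ and then for $\mu_N^*$,
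\begin{align*}
\Gamma_n|\widetilde f_n-f_n|&=\Big|\sum_{k\neq n}\Gamma_k\mu_N(\xi_k)(\widetilde f_k-f_k)\Big|\leq\sum_k\Gamma_k\mu_N^*(\xi_k)(\widetilde f_k+f_k)\\
&=2\sum_{k\neq n}\Gamma_k\mu^*_N(\xi_k)f_k\leq e^{b\ell+o(\ell)}+Ce^{-(1-L_\alpha)\ell}.
\end{align*}
The last two terms bound the sums over $E_b$ and over its complement. Since $b$ can be arbitrarily close to $Q_H$, (i) follows.

(ii) We may assume $a\neq\alpha(n)$. Put $b_0=\max\{a,\alpha(n)\}$ and choose $b\in\mathbb D\cap(b_0,Q_H)$. By regularity there is $\sigma\in(\pi H(b),\pi-\delta)$. List the elements of $E_b$, finitely or infinitely many, as $k_0=n,k_1,k_2,\dots$. Fix $b_0<b_1<b_2<\dots<b$, and put $\gamma_i=b_{i+1}-b_i$ and $w_k=(1+k)^{-s_0-d-1}$. Define
$$u_0(\omega)=|\omega|^{b_0}\big(|\omega|^{-a}-f_n(\omega)\big),\qquad u_i(\omega)=2^{-i}/\Gamma_{k_i},\quad i\geq1 .$$
Each $u_i$ is continuous and nonzero at $0$. Let $\varsigma_i$ be its sign there. We add one perturbation, invisible in $U$, for each $i$. The one with $i=0$ changes the exponent at $n$. The others keep the result in the class (\ref{model}).

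\emph{Step 1. Invisible sequences.} Let $Z=\{\xi_k+1/2:k\in E_b^\pm\}$. It has density $H(b)$, and $R_k(\pi)\sg_Z(\xi_k)$ has constant sign on $E_b$. For $i\geq1$, let $Z_i$ be $Z$ with double points added at $\xi_{k_0},\dots,\xi_{k_{i-1}}$. Let $Z_0=Z$ if $\varsigma_0=1$. Otherwise let $Z_0$ be $Z$ with the points $\xi_n\pm1/8$ added, which reverses the sign at $\xi_n$ only. With $m_{i,N}\in\mathcal B_\sigma$ given by Lemma \ref{l1} for $Z_i$, put
$$v_k^{i,N}=\frac{R_k(\pi)\,m_{i,N}(\xi_k)}{R_{k_i}(\pi)\,m_{i,N}(\xi_{k_i})}.$$
For fixed $i$ and large $N$, Lemmas \ref{l1} and \ref{l2} give
\begin{gather}
\sum_k\Gamma_kv_k^{i,N}R_k=0\ \text{ on }[0,\delta],\qquad v_{k_i}^{i,N}=1,\qquad v_{k_j}^{i,N}=0\quad(j<i),\label{v1}\\
\sup_k|v_k^{i,N}|/w_k\leq e^{o(N)},\qquad\varsigma_iv_k^{i,N}\geq-C_ie^{-N}w_k\quad(k\in E_b\setminus\{n\}).\label{v2}
\end{gather}

\emph{Step 2. Gluing over frequencies.} We need two facts about $\|\cdot\|_W$. First, $\||\omega|^\gamma\|_W\leq2\pi$ for $0\leq\gamma\leq1$. Indeed, $(\pi^\gamma-|\omega|^\gamma)_+$ is convex on $(0,\infty)$, so its Fourier coefficients are nonnegative by P\'olya's criterion. In particular $\|u_0\|_W<\infty$. Second, for $\psi\in C_c^\infty(-\pi,\pi)$, the norms $\|\psi(\lambda\,\cdot)\|_W$, $\lambda\geq1$, are bounded. Indeed, the $\tau$th coefficient is $O(\lambda^{-1}(1+|\tau|/\lambda)^{-2})$.

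Let $\chi\geq0$ be smooth, even and supported in $e^{-1}<|\omega|<e$, with $\sum_{N\in\mathbb Z}\chi(e^N\omega)=1$ for $\omega\neq0$. For large integers $N_i\geq2$, set
$$V_k^i(\omega)=\sum_{N\geq N_i}\chi(e^N\omega)v_k^{i,N},\qquad\Xi_i=V_{k_i}^i .$$
These functions vanish for $|\omega|\geq1$. With $\Xi_i(0)=1$, the $\Xi_i$ are dilates of one smooth function equal to $1$ near zero. So $0\le\Xi_i\le1$ and $\sup_i\|\Xi_i\|_W<\infty$. By the second fact, $\||\omega|^{\gamma_i}\chi(e^N\omega)\|_W\leq C_ie^{-\gamma_iN}$. Also $|\omega|^{-b_i}\leq e^{b(N+1)}$ on the support of $\chi(e^N\cdot)$, and $b<1$. By (\ref{v2}), we can therefore take $N_i$ so large that $u_i$ has sign $\varsigma_i$ on the support of $\Xi_i$, and
\begin{align}
\big\||\omega|^{\gamma_i}u_iV_k^i\big\|_W&\leq2^{-i-2}c_0w_k,&&k\in\mathbb N_0,\label{g1}\\
|\omega|^{-b_i}u_iV_k^i&\geq-2^{-i-2}c_0w_k,&&k\in E_b\setminus\{n\},\label{g2}\\
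\sum_{N\geq N_i}e^{-\gamma_iN}|v_k^{i,N}|&\leq2^{-i},&&k\in\mathbb N_0.\label{g3}
\end{align}
Define
$$\widetilde f_k=f_k+\sum_i|\omega|^{-b_i}u_iV_k^i .$$
For each $\omega\neq0$, the double series in $i$ and $k$, weighted by $\Gamma_k$, converges absolutely by (\ref{g1}). Hence (\ref{v1}) gives (\ref{equiv}).

\emph{Step 3. The result is a model.} By (\ref{v1}),
$$\widetilde f_n=(1-\Xi_0)f_n+\Xi_0|\omega|^{-a}.$$
For $k\notin E_b$, the perturbation is at most $c_0w_k|\omega|^{-b}/2$ in absolute value by (\ref{g1}), and it vanishes for $|\omega|\ge1$. So $\widetilde f_k\geq f_k/2$. For $i\geq1$, (\ref{g2}) gives
$$\widetilde f_{k_i}\geq f_{k_i}/2+u_i\Xi_i|\omega|^{-b_i}.$$
Set $\widetilde\alpha(n)=a$, $\widetilde\alpha(k_i)=\max\{\alpha(k_i),b_i\}$ for $i\geq1$, and $\widetilde\alpha(k)=\alpha(k)$ for $k\notin E_b$. These exponents are at most $L_\alpha$. The three relations above show that each even function $\widetilde M_k=|\omega|^{\widetilde\alpha(k)}\widetilde f_k$ is bounded away from zero.

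We have $\|\widetilde M_n\|_W<\infty$, because $(1-\Xi_0)|\omega|^{a-\alpha(n)}$ is Lipschitz on the circle. For $k\neq n$,
\begin{equation}\label{Mt}
\widetilde M_k=|\omega|^{\widetilde\alpha(k)-\alpha(k)}M_k+\sum_i|\omega|^{\widetilde\alpha(k)-b_i}u_iV_k^i .
\end{equation}
The first term has norm at most $2\pi\|M_k\|_W$. If $k=k_i$, the $i$th summand has norm at most $C2^{-i}/\Gamma_{k_i}$. If $k\neq k_i$ and $V_k^i\not\equiv0$, then $k\notin E_b$, or $k=k_j$ with $j>i$. In both cases $\widetilde\alpha(k)-b_i\geq\gamma_i$, and by (\ref{g1}) the summand has norm at most $C2^{-i}w_k$. Thus $\sum_k\Gamma_k\|\widetilde M_k\|_W<\infty$. In particular each $\widetilde M_k$ is continuous, and $(\widetilde f_k)$ is a model.

Finally, suppose that $H_1$ holds and $a>0$. The new exponents lie in a compact subset of $(0,1/2)$. For a continuous positive function $M$, Zygmund slow variation means that $M$ is locally Lipschitz in a punctured neighborhood of zero, with $\omega M'(\omega)\to0$ outside a null set. This derivative condition is preserved by sums and products, so it holds for $u_0$ and $\widetilde M_n$. It holds for (\ref{Mt}) by (\ref{g3}) and dominated convergence, since $\omega\frac{d}{d\omega}\chi(e^N\omega)$ is bounded uniformly in $N$.
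\end{proof}

\subsection{Proof of Theorem \ref{th4}}\label{c2}
\begin{proof}
For a kernel $A\in L^2(\M^2)$ and $0\leq\tau<L$, let
$$Y_t=\int A(x,y)X_t(x)X_{t+\tau}(y)\,d\nu(x)d\nu(y).$$
Writing $\|\cdot\|$ for the $L^2$ norms of kernels,
$$|\operatorname{Cov}(Y_u,Y_0)|\leq\|A\|^2\big(\|\mathcal R_u\|^2+\|\mathcal R_{u+\tau}\|\|\mathcal R_{u-\tau}\|+\|\operatorname{cum}(X_u,X_{u+\tau},X_\tau,X_0)\|\big).$$
Since $L_\alpha<1/2$, Parseval's identity gives $\sum_u\|\mathcal R_u\|^2<\infty$. By Assumption III and the Cauchy--Schwarz inequality, the sum of the right--hand side over $|u|<T$ is at most $C\|A\|^2T^{1/2}$, uniformly in $\tau$. The kernels in $\widehat\phi_k$ are bounded by $\log T$. Hence the standard deviation of $\widehat\phi_k$ is at most $CLT^{-1/4}\log T$, uniformly in $k$. It follows that
$$\varepsilon_T=\sum_k\Gamma_k(1+k)^{-d-1}|\widehat\phi_k-\mathbb E\widehat\phi_k|$$
has mean $O(T^{\beta-1/4}\log T)$, which is summable over powers of $2$. Almost surely, $\varepsilon_T\leq1$ for all large $T$. We work on this event.

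For $m\in\mathcal B_{\sigma_T}$, we have $\gamma_U\geq1/\log T$ wherever $K_m\neq0$. For a function of the distance, integration over $U\times U$ equals integration over $\M^2$ against $\gamma_U$. Therefore
$$\sum_k\Gamma_km(\xi_k)\mathbb E\widehat\phi_k=\sum_k\Gamma_km(\xi_k)\phi_k=:\Phi(m).$$
Since $\varepsilon_T\leq1$, the objective in (\ref{lp}) lies between $\Phi(m)$ and $\Phi(m)+2\|m\|_{d+1}$.

Every feasible $m$ has $\Phi(m)\geq\Gamma_n\phi_n$. Given $b>Q_H$ in $\mathbb D$, take $\mu_N$ from Lemma \ref{l4} with a fixed $\sigma<\delta$ and $N=\lceil\log L\rceil$. It is feasible for large $T$. From $F_L(\omega)\leq\min\{L,\pi^2/(L\omega^2)\}$ we get $\phi_k\leq CL^{\alpha(k)}$ uniformly in $k$, and so
$$\Gamma_n\phi_n\leq\widehat V_n\leq\Gamma_n\phi_n+L^{b+o(1)} .$$
As $\phi_n\asymp L^{\alpha(n)}$, this proves the second assertion. It also proves the first when $\alpha(n)\geq Q_H$, and gives $\limsup\widehat\alpha_T(n)\leq Q_H$ otherwise.

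If $\alpha(n)<Q_H$, take $a\in[0,Q_H)$ and the model of Theorem \ref{th3}(ii). Integrating (\ref{same}) against $F_L$, every feasible $m$ satisfies
$$\Phi(m)\geq\Gamma_n\int_{-\pi}^{\pi}F_L(\omega)\widetilde f_n(\omega)\,d\omega\geq cL^a$$
for some $c>0$. Hence $\liminf\widehat\alpha_T(n)\geq a$. Letting $a\uparrow Q_H$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} 30 (1992) 1024--1065.
\bibitem{Capon} J. Capon, High-resolution frequency-wavenumber spectrum analysis, \emph{Proc. IEEE} 57 (1969) 1408--1418.
\bibitem{CGT} J. Cheeger, M. Gromov and M. Taylor, Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds, \emph{J. Differential Geom.} 17 (1982) 15--53.
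\bibitem{CH} W.W. Chen and C.M. Hurvich, Semiparametric estimation of fractional cointegrating subspaces, \emph{Ann. Statist.} 34 (2006) 2939--2979.
\bibitem{DS} F.A. Dahlen and F.J. Simons, Spectral estimation on a sphere in geophysics and cosmology, \emph{Geophys. J. Int.} 174 (2008) 774--807.
\bibitem{EN} A. Eremenko and D. Novikov, Oscillation of Fourier integrals with a spectral gap, \emph{J. Math. Pures Appl.} 83 (2004) 313--365.
\bibitem{Han} E.J. Hannan, \emph{Multiple Time Series}, Wiley, 1970.
\bibitem{Hel} S. Helgason, \emph{Groups and Geometric Analysis}, Academic Press, 1984.
\bibitem{Kah} J.-P. Kahane, Sur les fonctions moyenne-p\'eriodiques born\'ees, \emph{Ann. Inst. Fourier} 7 (1957) 293--314.
\bibitem{KS} S. Karlin and W.J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, 1966.
\bibitem{KL} V. Komornik and P. Loreti, \emph{Fourier Series in Control Theory}, Springer, 2005.
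\bibitem{LRS} D. Li, P.M. Robinson and H.L. Shang, Long-range dependent curve time series, \emph{J. Amer. Statist. Assoc.} 115 (2020) 957--971.
\bibitem{MM} C. Ma and A. Malyarenko, Time-varying isotropic vector random fields on compact two-point homogeneous spaces, \emph{J. Theoret. Probab.} 33 (2020) 319--339.
\bibitem{MRS} F. Marceca, J.L. Romero and M. Speckbacher, Sample rates for covariance estimation on the sphere, arXiv:2612.37746 (2026).
\bibitem{MRV} D. Marinucci, M. Rossi and A. Vidotto, Non-universal fluctuations of the empirical measure for isotropic stationary fields on $\mathbb S^2\times\mathbb R$, \emph{Ann. Appl. Probab.} 31 (2021) 2311--2349.
\bibitem{MP} M. Mitkovski and A. Poltoratski, On the determinacy problem for measures, \emph{Invent. Math.} 202 (2015) 1241--1267.
\bibitem{ORM} D.P. Ovalle-Mu\~noz and M.D. Ruiz-Medina, LRD spectral analysis of multifractional functional time series on manifolds, \emph{TEST} 33 (2024) 564--588.
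\bibitem{RM} M.D. Ruiz-Medina, Spectral analysis of long range dependence functional time series, \emph{Fract. Calc. Appl. Anal.} 25 (2022) 1426--1458; arXiv:1912.07086.
\bibitem{RC} M.D. Ruiz-Medina and R.M. Crujeiras, Testing LRD in the spectral domain for functional time series in manifolds, \emph{Electron. J. Stat.} 19 (2025) 3601--3642; arXiv:2411.07731.
\bibitem{RC2} M.D. Ruiz-Medina and R.M. Crujeiras, Long range dependence spectral testing from discretely observed functional time series in manifolds, arXiv:2511.00518 (2025).
\end{thebibliography}

\end{document}
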